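# Hidden folding networks under force ramps: inference of pathways and force-dependent rates from rupture forces alone

Claude

*Autonomous unpublished manuscript*

**Keywords:** rupture forces, force ramp, protein folding kinetics, transmission problem, identifiability

## Abstract

We consider a molecule that moves on a strongly connected Markov network of $N$ hidden states until it ruptures. Its $m$ transition rates are unknown functions of the applied force, and only the rupture force is recorded. Constant-force lifetimes do not determine these functions, even for a birth-death chain. We show that force ramps do, apart from one combinatorial obstruction. We work among observable networks (those with no relaxation mode invisible in the lifetime) that have at most $N$ states and $m$ transitions, and we assume that the true rates are analytic and linearly independent. Then one ramp of generic shape at any $2N^2-3N+2$ speeds determines the graph of the network, and so do $m+1$ ramps of generic shapes. The same data determine all the rate functions if and only if no state is "shadowed" by another. This condition holds for birth-death chains with $N\ge3$ and for the full folding network of a protein with two or more distinguishable domains. When it holds, the reconstruction is Hölder stable under a priori bounds. Exactly linear ramps suffice for generic rate functions, and also within Bell's model when the exponents are rationally independent.

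## 1. Introduction

In single-molecule force spectroscopy, a protein or a molecular bond is pulled until it unfolds or breaks. The force is either held fixed (force clamp) or increased steadily (force ramp) [1, 2]. A large molecule may pass through many intermediate states on the way, and these are often not resolved. One would like to know how they are connected and how the rate of each transition depends on force.

Zhou and Fok [3] treated a birth-death chain under a force clamp. They recovered its rates from the extinction time of each excursion together with the largest site visited. Among the problems they left open are the transmission problem, in which absorption occurs at the far end of the chain, networks with branches or loops, and force-ramp data.

In this paper we show that ramps resolve the first two problems as far as uniqueness is concerned. No maximal site or other feature of the trajectory is needed. The initial distribution of states may be unknown, and the window of forces may be arbitrarily short. Throughout, we compare strongly connected, observable networks, and a competing network has no more states or transitions than the true one. These terms are defined in section 2.

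Our main result, theorem 1, applies to every such network whose rates are analytic and linearly independent. Finitely many ramps of generic shape determine its graph. They also determine its rate functions, unless the graph has a *shadowed* state, in which case no force protocol determines them. The competing rates may be arbitrary smooth positive functions, so the inference assumes no law of force dependence. When all transitions between intact states are two-way, a shadowed state exists exactly when two adjacent states have the same remaining intact neighbours.

Theorem 2 gives the same conclusion for exactly linear ramps in two cases: for generic rate functions, and within Bell's model when the true exponents are rationally independent. Theorem 3 gives a Hölder error bound in the setting of theorem 1, under a priori bounds on the competing network.

### 1.1. Inference from rupture forces: existing methods

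For a single barrier, Dudko, Hummer and Szabo [4] transform the rupture force distribution directly into the force-dependent rate. Zhang and Dudko [5] extended this transformation to many barriers, using force-extension curves in which the individual transitions are seen. When intermediates are hidden, the available results describe their effect on force spectra [6], or give signatures of heterogeneity [7] and of multiple pathways [8]. Fok and Chou [9] reconstruct one-dimensional potentials from several rupture time distributions. We know of no earlier uniqueness theorem for a hidden network with unrestricted force dependence.

Several of our ideas come from neighbouring fields. Kienker [10] described equivalent hidden Markov schemes through changes of basis. Millonas and Hanck [11] used rapidly varying voltages to separate ion channel models that voltage steps separate poorly. For bilinear control systems, Sontag, Wang and Megretski [12] proved that constant inputs generically fail to identify the system, whereas a family of pulses succeeds. The distinguishing power of generic inputs goes back to Sussmann [13], and bounds on the number of generic experiments to Sontag [14]. The use of differential algebra in identifiability is standard [15].

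In [12] the input enters in a known way, and in [14] there are finitely many unknown parameters. Here the unknowns are $m$ functions. A ramp also visits each force only once, so the rates at two forces cannot be applied in alternation. Our proof uses the polynomial dependence of the governing equations on the ramp speed to reduce the ambiguity to finitely many auxiliary functions, and then shows that a generic ramp leaves them no freedom.

## 2. Governing equations for a network under a force ramp

A *network* has intact states $1,\dots,N$, an absorbing ruptured state $*$, and $m$ transitions $e=(i\to j)$, where $i$ is intact and $j\ne i$. Every intact state must be reachable from every other, and at least one transition must lead to $*$. Each transition has a smooth positive rate $k_e(F)$ on a compact interval $I$ of forces. Detailed balance may or may not hold.

Let $u_1,\dots,u_N$ be the standard basis of $\mathbb R^N$, let $u_*=0$, and let $\mathbf 1=(1,\dots,1)^T$. The rate matrix is
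$$A(F)=\sum_e k_e(F)E_e,\qquad E_{i\to j}=(u_j-u_i)u_i^T. \tag{2.1}$$

A ramp with *speed* $r>0$ and *profile* $g(F)>0$ is the protocol $dF/dt=r/g(F)$. The linear ramp has $g=1$. With primes denoting $d/dF$, the state probabilities $p$ and the survival curve $S$ satisfy
$$rp'=gAp,\qquad S=\mathbf 1^Tp. \tag{2.2}$$
The rupture force has density $-S'$ on $I$. At the left end of $I$, the vector $p$ is an unknown probability vector, which may differ between experiments.

We say that a statement holds for a *generic profile* if, for every sufficiently large $d$, it holds for all positive polynomials $g$ of degree at most $d$ outside a proper algebraic subset. Generic tuples of profiles are defined in the same way. In particular, a generic ramp can be arbitrarily close to linear.

### 2.1. Competing networks and shadowed states

Let $O(A)$ be the matrix with rows $\mathbf 1^TA^j$, $0\le j<N$. The network is *observable* if $O(A(F))$ is invertible for all $F\in I$. On every graph, $\det O(A)$ is a nonzero polynomial in the rates (see the appendix). Moreover, a network with at most $N$ states is observable near any force at which its clamp survival curve contains $N$ distinct exponentials.

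The true network is always assumed observable. A *competitor* is any observable network with $\tilde N\le N$ states and $\tilde m\le m$ transitions. Its quantities carry tildes.

Let $\mathrm{Out}(i)$ consist of $i$ and all destinations of transitions from $i$, possibly including $*$. Put
$$V_i=\operatorname{span}\{u_j-u_i: j\in \mathrm{Out}(i)\}.$$
Then $\dim V_i=|\mathrm{Out}(i)|-1$, and $V_i\subseteq V_j$ exactly when $\mathrm{Out}(i)\subseteq\mathrm{Out}(j)$. Also, $*\in\mathrm{Out}(i)$ exactly when $\mathbf 1^T$ does not vanish on $V_i$. The span $\mathcal A$ of the $E_e$ consists of the matrices whose $i$th column lies in $V_i$ for every $i$.

**Definition 1.** An intact state $i$ is *shadowed* by an intact state $j\neq i$ if $\mathrm{Out}(i)\subseteq\mathrm{Out}(j)$ and every set $\mathrm{Out}(l)$ that contains $j$ also contains $i$.

If all transitions between intact states are two-way, a shadowed state exists exactly when there are *twins*: two adjacent intact states whose other intact neighbours coincide.

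**Definition 2.** A set of experiments *resolves* the network if the following holds for every competitor that produces the same survival curves, whatever the initial distributions. After relabelling its states, the competitor has the same graph. If no state is shadowed, it also has the same rate functions on $I$.

### 2.2. Derivatives of the survival curve

Treating $r$ as an indeterminate with $r'=0$, define row vectors
$$c_0=\mathbf 1^T,\qquad c_{j+1}=rc_j'+g\,c_jA. \tag{2.3}$$
These are the rows of the usual observability matrix of a time-varying system [16]. Let $\Omega_g(r)$ be the determinant of the square matrix with rows $(c_j,-\tilde c_j)$, $0\le j<N+\tilde N$. Set
$$R=(N-1)(2N-1)+1=2N^2-3N+2 .$$

**Lemma 1.** *If $S=\tilde S$ for the profile $g$ at speed $r_1$, then $\Omega_g(r_1)=0$ on $I$. If this happens at $R$ distinct speeds, then every coefficient of the polynomial $\Omega_g(r)$ vanishes on $I$.*

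**Proof.** By (2.2) and induction, $r^jS^{(j)}=c_jp$. Hence
$$c_jp-\tilde c_j\tilde p=r^j(S-\tilde S)^{(j)}. \tag{2.4}$$
Since $p$ never vanishes, the first claim follows. For $j\ge1$, the row $(c_j,-\tilde c_j)$ has degree at most $j-1$ in $r$. Thus $\deg\Omega_g\le\sum_{j=1}^{2N-1}(j-1)=R-1$. ∎

## 3. Reconstructing the network and its transition rates

We first classify the changes of basis that turn one network into another. We then show that equal ramp data force such a change of basis.

### 3.1. Changes of basis between networks

Lemmas 2 and 3 hold over any field containing $\mathbb R$, with all spans taken over that field.

**Lemma 2.** *No nonzero proper subspace is invariant under all the $E_e$.*

**Proof.** An invariant subspace that contains a vector with nonzero $i$th coordinate contains $V_i$. If $i\to j$ with $j$ intact, it contains $u_j-u_i$, and hence $V_j$. By strong connectivity it contains every $V_j$. These span the whole space because some transition leads to $*$. ∎

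**Lemma 3.** *Let $\tilde N=N$ and $\tilde m\le m$. Suppose that $P$ is invertible, $\mathbf 1^TP=\mathbf 1^T$ and $P\mathcal AP^{-1}\subseteq\tilde{\mathcal A}$. Then the two graphs are isomorphic. If no state is shadowed, $P$ is a permutation matrix.*

**Proof.** Put $Y=P^{-1}$. Some term in the expansion of $\det Y$ is nonzero, so we may relabel the competitor to make every $Y_{ii}$ nonzero.

For $v\in V_i$, the matrix $Pvu_i^TY$ lies in $\tilde{\mathcal A}$, and its $j$th column is $Y_{ij}Pv$. Therefore $Y_{ij}\ne0$ implies $PV_i\subseteq\tilde V_j$. In particular $PV_i\subseteq \tilde V_i$. Since
$$\sum_i\dim V_i=m\ge\tilde m=\sum_i\dim\tilde V_i,$$
we have $PV_i=\tilde V_i$ for all $i$. Consequently
$$Y_{ij}\neq0\ \Longrightarrow\ \mathrm{Out}(i)\subseteq\mathrm{Out}(j). \tag{3.1}$$

Let $U_l=V_l+\operatorname{span}(u_l)$, the space of vectors supported on the intact states of $\mathrm{Out}(l)$. By (3.1), $Yu_l\in U_l$. Together with $Y\tilde V_l=V_l$, this gives
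$$Y\tilde U_l\subseteq U_l. \tag{3.2}$$
The diagonal of $Y$ has no zeros, so every intact state of $\widetilde{\mathrm{Out}}(l)$ lies in $\mathrm{Out}(l)$. Because $\mathbf 1^TP=\mathbf 1^T$, the state $*$ lies in both sets or in neither. Both sets have $\dim V_l+1$ elements, so they are equal, and the graphs coincide.

Suppose now that $Y_{ij}\ne0$ with $i\neq j$. By (3.2), every $\mathrm{Out}(l)$ containing $j$ contains $i$. With (3.1), this says that $j$ shadows $i$. If no state is shadowed, $Y$ is therefore diagonal. Its columns sum to 1, so it is the identity. ∎

**Proposition 1.** *If the rates are linearly independent and some state is shadowed, then infinitely many competitors on the same graph reproduce the survival curves under every force protocol.*

**Proof.** Let $j$ shadow $i$, and put $X=(u_i-u_j)u_j^T$. Take $B\in\mathcal A$. The only nonzero column of $BX$ is the $j$th, and it lies in $V_i+V_j=V_j$. The $l$th column of $XB$ is $B_{jl}(u_i-u_j)$. If it is nonzero, then $j$, and hence $i$, lies in $\mathrm{Out}(l)$, so the column lies in $V_l$. Thus $BX$ and $XB$ belong to $\mathcal A$.

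For $0\le t<1$, the matrix $P_t=\mathrm{Id}+tX$ is column-stochastic, with inverse $\mathrm{Id}-tX/(1-t)$. Hence $A_t=P_tAP_t^{-1}$ lies in $\mathcal A$. It is observable, and its rates are positive for small $t$. Under any protocol, $P_tp$ solves its master equation and $\mathbf 1^TP_tp=\mathbf 1^Tp$.

If $A_s=A_t$ with $s\ne t$, then $X$ commutes with $A(F)$ for all $F$, and so with every $E_e$. Its one-dimensional range then contradicts lemma 2. ∎

### 3.2. From equal data to a change of basis

In this subsection and the next, $g\neq0$ and the rates are elements of a differential field $\mathbb L\supseteq\mathbb R$, that is, a field with a derivation that vanishes on $\mathbb R$. We assume that $O(A)$ and $O(\tilde A)$ are invertible over $\mathbb L$. Call a subspace of $\mathbb L(r)^N$ *stable* if it is preserved by
$$\nabla p=rp'-gAp .$$

**Lemma 4.** *Suppose that $\Omega_g(r)=0$ and that there is no nonzero proper stable subspace. Then $\tilde N=N$. Moreover, there are matrices $Z_0,Z_1,\dots$ over $\mathbb L$, only finitely many nonzero, such that $Z_0=O(\tilde A)^{-1}O(A)$ and*
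$$\mathbf 1^TZ_0=\mathbf 1^T,\qquad \tilde AZ_0=Z_0A,\qquad Z_j'=g(\tilde AZ_{j+1}-Z_{j+1}A). \tag{3.3}$$

**Proof.** Write $b_j=(c_j,-\tilde c_j)$ and $B=g(A\oplus\tilde A)$, so that $b_{j+1}=rb_j'+b_jB$. Since $\Omega_g=0$, some $b_l$ with $l<N+\tilde N$ lies in the span of its predecessors over $\mathbb L(r)$. By the Leibniz rule, all later rows lie in that span too. Hence the common kernel $\mathcal N$ of all the $b_j$ is nonzero. It is preserved by $v\mapsto rv'-Bv$, because
$$b_j(rv'-Bv)=r(b_jv)'-b_{j+1}v .$$

Let $C$ have rows $c_0,\dots,c_{N-1}$, and let $\tilde C$ have rows $\tilde c_0,\dots,\tilde c_{\tilde N-1}$. At $r=0$ we have $c_j=g^j\mathbf 1^TA^j$, so both matrices are invertible there, and hence over $\mathbb L(r)$. It follows that both projections $(p,\tilde p)\mapsto p$ and $(p,\tilde p)\mapsto\tilde p$ are injective on $\mathcal N$. The image of the first is stable and nonzero, so it is the whole space. Thus $N=\dim\mathcal N\le\tilde N\le N$.

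Therefore $\mathcal N$ is the graph of $T=\tilde C^{-1}C$. This matrix has no pole at $r=0$ and satisfies
$$T(0)=O(\tilde A)^{-1}O(A),\qquad \mathbf 1^TT=\mathbf 1^T,\qquad rT'=g(\tilde AT-TA).$$

Write $T=Z/\delta$, where $\delta\in\mathbb L[r]$ is the monic least common denominator. Then
$$r\delta'Z=\delta\,\big(rZ'-g(\tilde AZ-ZA)\big).$$
Now $\delta(0)\ne0$, and no irreducible factor of $\delta$ divides all entries of $Z$. Hence $\delta$ divides $\delta'$. The derivation acts on coefficients and $\delta$ is monic, so comparing degrees gives $\delta'=0$. Thus $rZ'=g(\tilde AZ-ZA)$. Expanding $Z/\delta(0)=\sum_jZ_jr^j$ gives (3.3). ∎

### 3.3. The effect of a generic profile

Let $\mathbb K$ be a differential subfield of $\mathbb L$ containing $\mathbb R$ and the true rates. We make the following assumption.

**(H)** The Wronskian of $k_1,\dots,k_m$ is nonzero, and $g,g',g'',\dots$ are algebraically independent over $\mathbb K$.

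The competitor's rates need not lie in $\mathbb K$, and they may depend on $g$. The next lemma is an algebraic counterpart of the universal inputs of [13].

**Lemma 5.** *Assume (H). Let $z$ be a finite tuple in $\mathbb L$ such that every entry of $z'$ lies in $g\,\mathbb K(z)$. Then $k_1,\dots,k_m$ are linearly independent over the field $\mathbb R(z)$.*

**Proof.** First, $g\notin\mathbb K(z)$. Otherwise $\mathbb K(z)$ would be closed under differentiation. It would then contain all derivatives of $g$, although it has finite transcendence degree over $\mathbb K$.

Suppose that $\sum_ek_e^{(j)}h_e=0$ for some $j\geq 0$, with $h_e\in\mathbb R(z)$. By the chain rule, $h_e'\in g\,\mathbb K(z)$. Differentiating gives
$$\sum_ek_e^{(j+1)}h_e+gb=0,\qquad b\in\mathbb K(z).$$
The sum lies in $\mathbb K(z)$ and $g$ does not, so both terms vanish. A relation with $j=0$ therefore holds for every $j$. The Wronskian is nonzero, so all the $h_e$ vanish. ∎

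**Lemma 6.** *Under (H), there is no nonzero proper stable subspace.*

**Proof.** Let $\mathcal Y$ be stable, of dimension $l$ with $0<l<N$. The module $\mathcal Y\cap\mathbb L[r]^N$ is a direct summand of $\mathbb L[r]^N$, since the quotient is torsion-free. It therefore has a basis $y_1,\dots,y_l$ whose values at $r=0$ are independent. Stability gives
$$\nabla y_a=\sum_bH_{ba}y_b$$
with $H$ polynomial in $r$. Setting $r=0$ shows that
$$\mathcal Y_0=\operatorname{span}\{y_1(0),\dots,y_l(0)\}\subset\mathbb L^N\quad\text{is invariant under }A. \tag{3.4}$$

As in the classical factorization of differential operators [17], we pass to the exterior power. Let
$$\omega=y_1\wedge\dots\wedge y_l=\sum_{j=0}^D\omega_jr^j,\qquad \omega_0\ne0,\quad\omega_D\neq0 .$$
After rescaling $y_1$, we may assume that one coordinate of $\omega_D$ equals 1. Let $\hat A$ be the action of $A$ on the $l$th exterior power by the Leibniz rule. Then
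$$r\omega'-g\hat A\omega=(\operatorname{tr}H)\,\omega .$$
Comparing degrees gives $\operatorname{tr}H=\alpha+\beta r$ with $\alpha,\beta\in\mathbb L$. The coefficient of $r^{D+1}$ gives $\omega_D'=\beta\omega_D$, so $\beta=0$. With $\omega_{D+1}=0$, the equation now reads
$$(g\hat A+\alpha)\omega_0=0,\qquad \omega_j'=(g\hat A+\alpha)\omega_{j+1}.$$

Let $z$ list the coordinates of all the $\omega_j$. The first equation gives $\alpha\in g\,\mathbb K(z)$. The second then shows that lemma 5 applies to $z$.

The Plücker vector of $\mathcal Y_0$ is $\omega_0$, so $\mathcal Y_0$ and its annihilator have bases with entries in $\mathbb R(z)$. For members $v$ and $\phi$ of these bases, (3.4) gives $\sum_ek_e\,\phi E_ev=0$. By lemma 5, each $\phi E_ev$ vanishes. Thus $\mathcal Y_0$ is invariant under every $E_e$, contrary to lemma 2. ∎

**Lemma 7.** *Assume (H) and $\Omega_g(r)=0$. Then the two graphs are isomorphic. If no state is shadowed, $P=O(\tilde A)^{-1}O(A)$ is a permutation matrix and $\tilde A=PAP^{-1}$.*

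**Proof.** Lemmas 4 and 6 give (3.3) with $Z_0=P$. Eliminating $\tilde A$, we obtain
$$Z_j'=g\,(Z_0AZ_0^{-1}Z_{j+1}-Z_{j+1}A).$$
The competitor's rates no longer appear, and lemma 5 applies to the tuple $z$ of entries of the $Z_j$.

Let $\phi$ be a real linear functional on matrices that vanishes on $\tilde{\mathcal A}$. Then
$$0=\phi(\tilde A)=\sum_ek_e\,\phi(PE_eP^{-1}),$$
and each $\phi(PE_eP^{-1})$ lies in $\mathbb R(z)$. By lemma 5, each is zero. Hence $P\mathcal AP^{-1}\subseteq\tilde{\mathcal A}$, and lemma 3 completes the proof. ∎

### 3.4. Uniqueness from finitely many ramps

**Theorem 1.** *Consider an observable network with $N$ states and $m$ transitions, whose rates are real-analytic on $I$ and linearly independent over $\mathbb R$. It is resolved by each of the following sets of experiments:*

*(a) one generic profile, run at any $2N^2-3N+2$ distinct speeds;*

*(b) a generic $(m+1)$-tuple of profiles, each run at speed 1.*

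*Thus, among observable networks with at most $N$ states and $m$ transitions, these data determine the graph. They determine the rate functions, up to relabelling, if and only if no state is shadowed.*

The exceptional profiles depend on the true network only. They do not depend on the competitor, the speeds or the initial distributions.

**Proof.** We use two standard facts [18]. In a differential ring containing $\mathbb Q$, the radical of a differential ideal is the intersection of the prime differential ideals containing it. In characteristic zero, differential transcendence degree is additive in towers.

*(a)* Let $\mathcal D$ be the ring generated over $\mathbb R$ by the true rates and their derivatives. By analyticity, $\mathcal D$ is a domain and the Wronskian of the rates is a nonzero element of it. Let $\mathbb K$ be its field of fractions.

Fix one of the finitely many possible graphs for the competitor. Treat $g$ and the competitor's rates $\tilde k$ as differential indeterminates, and form
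$$\mathcal R=\mathcal D\{g,\tilde k\}\big[(\det O(A)\det O(\tilde A))^{-1}\big].$$
Braces denote polynomials in the indicated variables and all their derivatives. Let $\mathcal J\subseteq\mathcal R$ be the ideal generated by the coefficients of $\Omega_g(r)$ and their derivatives.

Define $h\in\mathcal R$ as follows. If the graphs are not isomorphic, put $h=1$. If they are isomorphic and no state is shadowed, put
$$h=\prod_{\Pi}\Big(|P-\Pi|^2+|\tilde A-\Pi A\Pi^T|^2\Big),\qquad P=O(\tilde A)^{-1}O(A). \tag{3.5}$$
Here $\Pi$ runs over permutation matrices and $|\cdot|^2$ is the sum of the squared entries. In the remaining case there is nothing to prove.

Let $\mathfrak p\supseteq\mathcal J$ be a prime differential ideal with $\mathfrak p\cap\mathcal D\{g\}=0$. In the field of fractions $\mathbb L$ of $\mathcal R/\mathfrak p$, assumption (H) holds and $\Omega_g=0$. Lemma 7 gives $h\in\mathfrak p$. (When $h=1$, this means that no such $\mathfrak p$ exists.) We now invert the nonzero elements of $\mathcal D\{g\}$ and apply the first fact. This yields a nonzero $\Delta\in\mathcal D\{g\}$ and an integer $\nu\ge1$ with
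$$\Delta\,h^\nu\in\mathcal J. \tag{3.6}$$
By taking a product, we may use one $\Delta$ for all competitor graphs.

Choose $F_0\in I$ at which some coefficient of $\Delta$ is nonzero. If $d$ is at least the order of $\Delta$, then $g\mapsto\Delta(g)(F_0)$ is a nonzero polynomial on the space of polynomials of degree at most $d$. For $g$ outside its zero set, $\Delta(g)$ is analytic and has only finitely many zeros in $I$.

Substitute such a $g$, and the rates of a competitor with the same data, into (3.6). By lemma 1, every element of $\mathcal J$ becomes the zero function. So $h=0$ on $I$, by continuity. This excludes non-isomorphic graphs. If no state is shadowed, some factor of (3.5) vanishes at each $F$. Since $P$ is continuous, the same $\Pi$ occurs throughout $I$, and $\tilde A=\Pi A\Pi^T$.

*(b)* Use indeterminates $g_0,\dots,g_m$, and let $\mathcal J$ be generated by the $\Omega_{g_a}(1)$ and their derivatives. Let $\mathfrak p\supseteq\mathcal J$ be a prime differential ideal that meets $\mathcal D\{g_0,\dots,g_m\}$ only in 0, and define $\mathbb L$ as before.

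The competitor's rates generate a differential field $\tilde{\mathbb K}$ of differential transcendence degree at most $m$ over $\mathbb K$. The $m+1$ profiles are differentially independent over $\mathbb K$. By the second fact, one of them, say $g$, is differentially transcendental over $\tilde{\mathbb K}$.

Hence $\Omega_g(1)=0$ is an identity in $g$ with coefficients in $\tilde{\mathbb K}$, and we may replace $g$ by $g/r$. By (2.3), $\Omega_{g/r}(1)$ is $\Omega_g(r)$ times a power of $r$. Thus $\Omega_g(r)=0$, and lemma 7 gives $h\in\mathfrak p$. We obtain (3.6) with $\Delta\in\mathcal D\{g_0,\dots,g_m\}$, and finish as in (a).

The "only if" statement is proposition 1. ∎

The proof of (a) needs only that $g$ is analytic and $\Delta(g)\not\equiv0$. Suppose that the rates satisfy algebraic differential equations, as elementary functions do, and that $I\subset(0,\infty)$. By Hölder's theorem, the gamma function satisfies no such equation. The explicit profile $g=1+\epsilon\,\Gamma(F)$, for any $\epsilon>0$, therefore works for all of these networks at once.

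### 3.5. Linear ramps

**Theorem 2.** *Consider linear ramps at any $2N^2-3N+2$ distinct speeds.*

*(a) For each graph there is a nonzero polynomial $\Delta_0$ in the rates and finitely many of their derivatives with the following property. The ramps resolve every observable network on that graph whose smooth rates satisfy $\Delta_0\ne0$ on a dense subset of $I$.*

*(b) Suppose that an observable network obeys Bell's law $k_e=a_e\exp(x_eF)$, with $x_1,\dots,x_m$ linearly independent over $\mathbb Q$. Then the ramps resolve it among the competitors that obey Bell's law with arbitrary exponents.*

**Proof.** *(a)* Let $\kappa_1=1$, and let $\kappa_2,\dots,\kappa_m$ be differential indeterminates. The derivation of (3.6) applies to the rates $\kappa_e$ and the domain $\mathcal D=\mathbb R\{\kappa_2,\dots,\kappa_m\}$.

Equation (2.2) for a linear ramp is unchanged if we divide the rates of both networks by $k_1$ and use the profile $k_1$. So we substitute $g=k_1$ and $\kappa_e=k_e/k_1$. This change of variables is rationally invertible, so $\Delta$ becomes a nonzero differential polynomial $\Delta_0$ divided by a power of $k_1$. The last paragraph of the proof of theorem 1(a) now applies.

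*(b)* Extend $x_1,\dots,x_m$ to a basis of the rational span of the exponents of both networks, and clear denominators. All the rates then lie in a differential field $\mathbb L=\mathbb R(t_1,\dots,t_q)$, where the $t_a$ are algebraically independent exponential functions and $k_e=t_e^n$ for some integer $n\geq1$.

The derivation of (3.4) did not use (H). A nonzero proper stable subspace would therefore give a factorization of the characteristic polynomial of $A$ over $\mathbb L$. Lemma 8 in the appendix excludes this, so lemmas 1 and 4 give (3.3) with $g=1$.

In particular $\operatorname{tr}\tilde A=\operatorname{tr}A$, that is, $\sum\tilde k_e=\sum k_e$. The right side contains $m$ distinct exponentials and $\tilde m\le m$. The competitor's rates are therefore the $k_e$ in some order, and we may write $\tilde A=\sum_ek_e\tilde E_e$.

The derivative of a nonconstant monomial in $k_1,\dots,k_m$ is a nonzero multiple of that monomial. Descending induction in (3.3) then shows that each $Z_j$ is a polynomial in $k_1,\dots,k_m$ with real coefficients. For $Z=\sum_jZ_jr^j$, Liouville's formula gives
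$$r(\det Z)'=(\operatorname{tr}\tilde A-\operatorname{tr}A)\det Z=0 .$$
Thus $\det Z_0$ is a nonzero real constant, and the constant term $P_0$ of the polynomial $Z_0$ is invertible. It satisfies $\mathbf 1^TP_0=\mathbf 1^T$. The terms of degree one in $\tilde AZ_0=Z_0A$ give $\tilde E_eP_0=P_0E_e$ for every $e$. Hence $\tilde A=P_0AP_0^{-1}$, and lemma 3 applies to $P_0$. ∎

### 3.6. Propagation of errors

Let $S_a$ denote the survival curve in experiment $a$.

**Theorem 3.** *Fix a network with no shadowed state and a set of experiments, both as in theorem 1. There are an integer $q$ and an exponent $\gamma>0$ with the following property. For every $M>0$ there is a constant $C$ such that every competitor with*
$$\max_e\|\tilde k_e\|_{C^q(I)}\le M,\qquad \min_I|\det O(\tilde A)|\ge 1/M \tag{3.7}$$
*and with $\varepsilon=\max_a\sup_I|S_a-\tilde S_a|\le1/C$ has the true graph and, after relabelling, satisfies*
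$$\max_e\sup_I|\tilde k_e-k_e|\le C\varepsilon^\gamma .$$

**Proof.** Relation (3.6) expresses $\Delta h^\nu$ as a finite combination of generators of $\mathcal J$, with coefficients in $\mathcal R$. Take $q$ to exceed by at least $2N$ every order of differentiation occurring in these expressions, for all competitor graphs. Under (3.7), the coefficients are uniformly bounded and $h$ is uniformly Lipschitz.

By (2.2), $S_a-\tilde S_a$ is bounded in $C^{q+1}$. The Landau–Kolmogorov interpolation inequality gives
$$\|S_a-\tilde S_a\|_{C^q}\le C\varepsilon^{1/(q+1)}.$$
Cramer's rule, applied to (2.4), expresses $S_a\Omega$ in experiment $a$ as a combination of derivatives of $S_a-\tilde S_a$. Also, $S_a$ is bounded away from zero. Hence $\Omega$ and the derivatives of it that we need are $O(\varepsilon^{1/(q+1)})$ in each experiment. In case (a), Lagrange interpolation in $r$ transfers this bound to the coefficients of $\Omega_g(r)$. Therefore
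$$|\Delta|\,|h|^\nu\le C\varepsilon^{1/(q+1)}\quad\text{on }I .$$

The analytic function $\Delta$ has finitely many zeros, of order at most some $b$. For small $\eta$, every point of $I$ lies within $O(\eta)$ of a point where $|\Delta|\ge\eta^b/C$. It follows that
$$\sup_I|h|\le C\eta+C\big(\varepsilon^{1/(q+1)}\eta^{-b}\big)^{1/\nu}.$$
Taking $\eta$ to be a small positive power of $\varepsilon$ gives $\sup_I|h|\le C\varepsilon^{\gamma_1}$ for some $\gamma_1>0$.

For small $\varepsilon$ this excludes $h=1$, so the graphs agree. At each $F$, one of the $N!$ factors of (3.5) is at most $C\varepsilon^{\gamma_1/N!}$. Since $P$ is continuous and distinct permutation matrices are separated, the same $\Pi$ serves for all $F$. We may take $\gamma=\gamma_1/(2\,N!)$. ∎

**Corollary 1.** *In theorem 3, suppose that the true network also satisfies (3.7), and repeat each experiment independently $n$ times. Among the competitors satisfying (3.7), with their initial distributions, choose one whose uniform distance from the empirical survival curves is within $n^{-1/2}$ of the infimum. With probability tending to 1 it has the true graph, and its rates have uniform error $O_P(n^{-\gamma/2})$.*

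**Proof.** By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical curves are within $O_P(n^{-1/2})$ of the true ones. The same then holds for the fitted curves, and theorem 3 applies. ∎

## 4. Examples

**Example 1. A single barrier.** For $N=1$ we have $R=1$, and (2.2) gives $k=-rS'/(gS)$. This is the transformation of [4].

**Example 2. Transmission through a birth-death chain.** Let $i\to i+1$ have rate $\lambda_i$ and $i\to i-1$ have rate $\mu_i$, where state $N+1$ is $*$. For $1\le j<N$, the first nonzero entry of $\mathbf 1^TA^j$ is in position $N-j+1$. Every such chain is therefore observable.

Under a clamp, the transmission time from state 1 has Laplace transform
$$\frac{\lambda_1\cdots\lambda_N}{\det(s\,\mathrm{Id}-A)} .$$
It depends only on the $N$ eigenvalues of $A$, whereas there are $2N-1$ rates. For an explicit ambiguity, note that the coefficient of $s^{N-j}$ in the determinant is the sum of all products of $j$ pairwise non-adjacent entries of the list
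$$\lambda_1,\ \mu_2,\ \lambda_2,\ \dots,\ \mu_N,\ \lambda_N .$$
Reversing this list leaves the transmission time distribution unchanged at every force.

For $N\ge3$ the chain has no twins. If its rates are analytic and linearly independent, theorem 1(b) recovers all $2N-1$ rate functions from $2N$ generic ramps.

**Example 3. One intermediate.** For the chain with $N=2$, the two states are twins. Proposition 1 gives the indistinguishable family
$$\tilde\lambda_1=(1-t)\lambda_1,\qquad \tilde\lambda_2=\frac{\lambda_2}{1-t},\qquad \tilde\mu_2=\mu_2+t\lambda_1-\frac{t\lambda_2}{1-t}.$$
The ambiguity persists even if the molecule is known to start in state 1, because $P_tu_1=u_1$. Under the hypotheses of theorem 1, this is the only length of chain for which uniqueness fails.

**Example 4. A protein with $n\ge2$ distinguishable domains.** Let a state be the set of unfolded domains, let domains fold and unfold one at a time, and let rupture be complete unfolding. Then $N=2^n-1$ and $m=n(2^n-1)$. The graph of intact states is connected and bipartite with at least three vertices, so it has no twins.

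Suppose that the network is observable and that its rates are analytic and linearly independent. Bell rates with distinct exponents have the last two properties, with or without detailed balance. Then generic ramps determine every rate function, up to relabelling. A clamp survival curve, by comparison, is specified by at most $2N-1$ numbers at each force, while there are $nN$ rates.

## 5. Conclusions

For observable networks with analytic, linearly independent rates, rupture forces from finitely many generic ramps determine the hidden pathways, among observable networks of no greater size. They determine the force dependence of every rate exactly when no state is shadowed. A change of protocol therefore removes the non-uniqueness of the transmission problem without any record of the trajectory.

Several questions remain. The exponent $\gamma$ in theorem 3 is not explicit and may be small for large networks, and we have not given an efficient numerical method. The count $m+1$ exceeds the number of unknown functions by one, but we have not proved that either count in theorem 1 is optimal. Linearly dependent rates, such as those of identical independent domains, are not covered. Finally, we do not know whether exactly linear ramps separate a network that obeys Bell's law from every competitor that does not.

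## Appendix

**Lemma 8.** *Let $t_1,\dots,t_q$ be indeterminates, with $q\ge m$, and put $k_e=t_e^n$ for an integer $n\geq1$. Then $\chi=\det(s\,\mathrm{Id}-\sum_ek_eE_e)$ is irreducible over $\mathbb R(t_1,\dots,t_q)$.*

**Proof.** Suppose that $\chi=f_1f_2$, with both factors monic and of positive degree in $s$. By Gauss's lemma they are polynomials in $s,t_1,\dots,t_m$.

We first show that they are polynomials in the $k_e$. Fix a transition $e$ leaving state $i$, and choose a spanning tree of the intact states directed towards $i$. Give its edges distinct positive rates, and set all other rates, including $k_e$, to zero. The resulting matrix is triangular in a suitable order, with distinct diagonal entries. Hence $\chi$ has no repeated factor modulo $t_e$, and a monic divisor of $\chi$ over $\mathbb C$ is determined by its reduction modulo $t_e$. Multiplying $t_e$ by an $n$th root of unity preserves both $\chi$ and that reduction. It therefore fixes $f_1$ and $f_2$, which proves the claim.

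Next, $\chi$ has total degree one in the rates leaving any given state, so these rates occur in exactly one factor. This divides the states into two classes. Neither class is empty: a factor free of all rates would be a power of $s$, whereas $A$ is invertible when the rates are positive.

By strong connectivity, some simple directed cycle meets both classes. Set $s=1$ and set all rates off this cycle to zero. Then $\chi$ becomes
$$\prod(1+k_e)-\prod k_e=v_1v_2-w_1w_2,$$
where $v_a$ and $w_a$ are the products of $1+k_e$ and of $k_e$ over the cycle edges leaving class $a$. The polynomials $v_a$ and $w_a$ are linearly independent for each $a$. The expression is thus a tensor of rank two, and cannot be a product of one polynomial in each group of variables. This is a contradiction. ∎

Taking $n=1$ also shows that $\det O(A)$ is a nonzero polynomial in the rates. Indeed, the kernel of $O(A)$ over $\mathbb R(k_1,\dots,k_m)$ is a proper $A$-invariant subspace, so it is zero.
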